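\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf 1}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{Tractable Selection of Experiments in Approximately Linear Models:\\ The Exact Bias--Variance Frontier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the selection of experiments from a finite pool when the responses are noisy and a linear model with $p$ variables holds only approximately. For every pool, one semidefinite program determines which trade-offs between variance and sensitivity to misspecification are attainable, up to $2p+1$ measurements. Suppose that any procedure, however adaptive, nonlinear or slow, attains a trade-off with $k$ measurements. Then a non-adaptive random design with a linear estimator attains the same trade-off, with the same constants, using $k+2p+1$ measurements. It can be computed to within a factor $1+\epsilon$ in polynomial time. As a consequence, the minimax risk of any pool over an $\ell_2$ neighborhood of the linear model is attained in polynomial time within an absolute constant. The results extend to high-dimensional and graph-smooth models, and a second program does the same for non-random designs with $O(p^2)$ additional measurements.
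\end{abstract}

\section{Introduction}

When responses are expensive, a regression must be fitted from measurements at a few points of a large pool. \citet{wys} asked how close a polynomial-time choice of those points can come to the minimax risk of the given pool. For an exactly linear response the answer is now well understood. The convex relaxation of A-optimality is a lower bound, and it can be rounded with a loss of $1+\epsilon$ once the budget is $k=\Omega(p/\epsilon)$ \citep{nst,lz}. Responses are seldom exactly linear, however.

\paragraph{Example 1 (Response surfaces)} A low-degree polynomial in the process settings only approximates the yield of an experiment. Designs that minimize variance favor extreme settings, and their bias can far exceed their variance \citep{bd}.

\paragraph{Example 2 (Signals on a network)} Wind speed on a road network is close to the span of a few Laplacian eigenvectors, but does not lie in it. \citet{wys} found that optimized designs gained less on real wind data than on synthetic data, and suggested misspecification as the reason.

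\medskip
Let $X\in\R^{n\times p}$ be the pool. A measurement at row $i$ returns $f_i$ plus Gaussian noise of variance $\sigma^2$, where $f\in\R^n$ is unknown and \emph{arbitrary}. The goal is to estimate the best linear fit $\beta^*=X^+f$. The natural form of an error bound is
\begin{equation}\label{eq:intro}
\E\|\hat\beta-\beta^*\|_2^2\le V+w\cdot\min_\beta\|f-X\beta\|_2^2\qquad\text{for all }f\in\R^n .
\end{equation}
Here $V$ bounds the error when the model is right, and $w$ is the price of its being wrong. We call the set of pairs $(V,w)$ attainable with $k$ measurements the \emph{bias--variance frontier} of the pool. A-optimal design is the end at which only $V$ matters. Unbiased subsampling for worst-case least squares aims at the other end. The interior can be better than both by an unbounded factor (Sec.~\ref{sec:example}).

\citet[Sec.~6.4]{wys} proposed a continuous objective for this problem, noted that it may be loose, and left open an exact account of the bias without strong assumptions on $f$. We determine the whole frontier, for every pool, noise level and budget, with or without replacement, up to $2p+1$ measurements. We also give a polynomial-time algorithm that attains it.

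A random design is sensitive to misspecification in two ways: through the bias of the average estimator, and through the sampling variance of the residual. Our relaxation asks only that \emph{each} of these be at most $w$. Independent rounding pays for both at once, and its sampling variance also grows with $\|\beta^*\|_2$. The main step of the proof shows that $2p+1$ further measurements remove both losses completely.

\section{Problem formulation and backgrounds}

We work with a general target and a general quadratic measure of misspecification.

\begin{definition}[procedures and guarantees]
There are $n$ sites and an unknown $f\in\R^n$. Measuring site $i$ returns $f_i$ plus fresh $\mathcal N(0,\sigma^2)$ noise, where $\sigma\ge0$. Site $i$ may be measured at most $b_i$ times; $b_i=1$ is selection \emph{without replacement} and $b_i=\infty$ is selection \emph{with replacement}. The target is $Lf$, for a known $L=[l_1,\dots,l_n]\in\R^{m\times n}$.

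A \emph{procedure with budget $k$} makes at most $k$ measurements, each chosen using a random seed and all earlier responses, and outputs any estimate $\hat\theta$. For $V\ge0$ and $W\succeq0$, it has \emph{guarantee} $(V,W)$ if
\[
\E\|\hat\theta-Lf\|_2^2\le V+f^\top Wf\qquad\text{for all }f\in\R^n .
\]
\end{definition}

\begin{definition}[linear rules]
A \emph{design} is a list of $N$ sites that respects the limits $b_i$, encoded by its selection matrix $\Psi\in\{0,1\}^{N\times n}$. A \emph{linear rule} consists of a design and a matrix $G\in\R^{m\times N}$, and outputs $Gy$ on responses $y$. With $\hat A=G\Psi$, its risk is
\begin{equation}\label{eq:risk}
\|(\hat A-L)f\|_2^2+\sigma^2\|G\|_F^2 .
\end{equation}
A \emph{random linear rule} draws one of finitely many linear rules before any measurement is made.
\end{definition}

\begin{definition}[regularity]\label{def:reg}
Throughout, $D\succ0$ is a diagonal matrix with $D_{ii}\ge W_{ii}$ for all $i$. For $\kappa\ge1$, we call $W$ \emph{$(d,\kappa)$-regular} if $f^\top Df\le\kappa f^\top Wf$ on a subspace $\mathcal S_0$ of codimension at most $d$.
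\end{definition}

Our main case is the \emph{approximately linear model} with weights $w_i>0$:
\begin{equation}\label{eq:alm}
f^\top Wf=\min_\beta\sum_{i=1}^nw_i(f_i-x_i^\top\beta)^2,\qquad D=\diag(w).
\end{equation}
Here $W\preceq D$, and the two forms agree on $\{f:X^\top Df=0\}$, so $W$ is $(p,1)$-regular. Equal weights and $L=X^+$ give Eq.~\eqref{eq:intro}. If the rows of $L$ are an orthonormal basis of the column space of $X$, the loss is the excess prediction error. Table~\ref{tab} summarizes the results.

\begin{table}[t]
\centering\small
\caption{Summary of results. Each benchmark uses $k$ measurements. The polynomial-time versions of the first three rows lose a further factor $1+\epsilon$.}\label{tab}
\medskip
\begin{tabular}{llll}
\hline
Model & Benchmark & Budget & Factor\\
\hline
approx.\ linear, $m\le p$ & any guarantee of any procedure & $k+2p+1$ & $1$\\
$(d,\kappa)$-regular & any guarantee of any procedure & $k+d+m+1$ & $\kappa$\\
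$(d,\kappa)$-regular & minimax risk on $\{f^\top Wf\le\lambda\}$ & $k+d+m+1$ & $16\kappa$\\
approx.\ linear, $m\le p$ & any guarantee of a fixed design & $k+p(3p+1)/2$, fixed & $1$\\
\hline
\end{tabular}
\end{table}

\subsection{Related work}

For exactly linear models, rounding algorithms were developed by \citet{wys}, \citet{azlsw}, \citet{nst} and \citet{lz}. Their guarantees do not control bias.

Design under misspecification goes back to \citet{bd} and \citet{huber}. Most of that literature fixes the estimator to be ordinary or weighted least squares, and treats special design spaces analytically or general ones by heuristics such as simulated annealing \citep{fw}. \citet{wiens} minimizes variance subject to a bound on the maximum bias, which is our frontier for fixed designs and least squares. \citet{ww} show that random designs can have much smaller worst-case risk, and \citet{azriel} finds asymptotically minimax random designs for weighted least squares. For estimating a population total with one covariate, \citet{cl} give approximately minimax strategies. We know of no earlier result that locates the frontier of an arbitrary pool at a finite budget, even within a constant factor.

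In worst-case least squares, \citet{cp} obtain relative error $1+\epsilon$ from $O(p/\epsilon)$ labels. \citet{dcmw} allow arbitrary random responses and give an unbiased estimator whose excess error is at most $\epsilon$ times the expected squared residual, using $O(p\log n+\tr[(X^\top X)^{-1}]/\epsilon)$ labels. These bounds are tight, or nearly so, for the hardest pools, but they do not trade bias for variance. The latter paper also defines the minimax value of a given pool among unbiased estimators, and leaves its approximation open.

Several tools in our proofs are borrowed. Representing a fractional measurement by a full one with added noise is the \emph{virtual noise} method; see \citet{phm}, who use it to bound the efficiency of exact designs. That determinantal sampling acts on average like added noise was shown for samples of random size by \citet{mdk}, and by \citet{fss} in the presence of a parametric component. Lemma~\ref{lem:thin} is a deterministic, fixed-size form of this fact, proved by volume sampling calculations of the kind used by \citet{gs}. We pass from Bayes rules to a minimax rule by the approachability argument of \citet{blackwell}. Truncated Gaussian priors are a standard route to lower bounds on ellipsoids; see \citet{pwx}. What is new is the relaxation, and the splitting of an arbitrary prior in Sec.~\ref{sec:round} that shows it to be tight.

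\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $X^+$ for the pseudoinverse and $\preceq$ for the semidefinite order. For an index set $U$, $H_{UU}$ is a principal submatrix and $G_U$ is a set of columns. The $t$th elementary symmetric polynomial is $e_t$. We read $\|a\|^2/0$ as $0$ if $a=0$ and as $\infty$ otherwise. Running times count real arithmetic operations, and treat eigendecomposition and linear and semidefinite programming as polynomial-time primitives.

\section{Methods and main results}

All proofs are in Sec.~\ref{sec:proofs}.

\subsection{Continuous optimization and lower bounds}

The relaxation optimizes the design and the estimator together. For each site $i$ and each integer $1\le c\le\min(b_i,k)$ it has variables $\pi_{ic}\ge0$ and $a_{ic}\in\R^m$. The first stands for the probability that site $i$ is measured $c$ times. The second stands for the contribution of that event to the mean of the $i$th column of $\hat A$. Put $a_i=\sum_ca_{ic}$ and $A=[a_1,\dots,a_n]$. The constraints are
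\begin{align}
&\sum_c\pi_{ic}\le1\ \ \text{for all }i,\qquad \sum_{i,c}c\,\pi_{ic}\le k,\qquad \sigma^2\sum_{i,c}\frac{\|a_{ic}\|^2}{c\,\pi_{ic}}\le V,\label{eq:p1}\\
&(A-L)^\top(A-L)\preceq W,\label{eq:p2}\\
&\sum_c\frac{\|a_{ic}\|^2}{\pi_{ic}}-2a_i^\top l_i+\|l_i\|^2\le D_{ii}\ \ \text{for all }i.\label{eq:p3}
\end{align}
We call Eqs.~\eqref{eq:p1}--\eqref{eq:p3} \emph{the program}. By Schur complements it is a semidefinite program, jointly in these variables and in $(V,W,D)$. In the model~\eqref{eq:alm}, Eq.~\eqref{eq:p2} says that $AX=LX$ and $(A-L)^\top(A-L)\preceq\diag(w)$, so the weights can be optimized too.

\begin{theorem}\label{thm:lower}
If some procedure with budget $k$ has guarantee $(V,W)$, then so does a random linear rule with budget $k$, and the program is feasible.
\end{theorem}

\subsection{Sampling based experiment selection}

The main result is the converse.

\begin{theorem}\label{thm:upper}
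Suppose $W$ is $(d,\kappa)$-regular and the program is feasible. Then a random linear rule with budget $k+d+m+1$ has guarantee $(V,\kappa W)$.

Given a feasible point with $V>0$, and $\epsilon\in(0,1]$, a deterministic algorithm outputs in time $\mathrm{poly}(n,m,k,1/\epsilon)$ a list of linear rules with this budget. A uniform draw from the list has guarantee $((1+\epsilon)V,(1+\epsilon)\kappa W)$.
\end{theorem}

The budget is a hard constraint, and there is no condition on $k$, on $\sigma$ or on the conditioning of the pool. Since only Eq.~\eqref{eq:risk} is used, the guarantee also holds for any centered, uncorrelated noise of variance at most $\sigma^2$. Combining the two theorems gives the following.

\begin{corollary}\label{cor:main}
In the approximately linear model with $m\le p$, every guarantee attainable by any procedure with $k$ measurements is attained by a random linear rule with $k+2p+1$ measurements. Such a rule can be computed, up to a factor $1+\epsilon$, in polynomial time.
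\end{corollary}

The algorithm is outlined in Figure~\ref{alg}. It plays a game against Gaussian priors on $f$. Any such prior splits into a part of rank at most $d+m$, which carries all of the bias, and a remainder on which $A$ is unbiased. The additional measurements pay for the first part, so only the remainder incurs sampling variance. The two kinds of error are thus charged to different parts of the prior, and this is why Eqs.~\eqref{eq:p2} and~\eqref{eq:p3} need only hold separately.

\begin{figure}[t]
\centering
\fbox{\parbox{0.93\textwidth}{
\textbf{input}: a feasible point of the program; accuracy $\epsilon$.\\
Repeat steps 1--3 for $O(n^2/\epsilon^4)$ rounds.\\
1. Choose a Gaussian prior that stresses the directions in which the rules found so far violate the guarantee (Lemma~\ref{lem:game}).\\
2. Split off the low-rank part of the prior, and represent the fractional design by virtual noise matched to the remainder (Sec.~\ref{sec:round}).\\
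3. Exchange the virtual noise for a deletion of measurements (Lemma~\ref{lem:thin}). Record the resulting linear rule.\\
\textbf{output}: one recorded rule, drawn uniformly at random.}}
\caption{Sampling based experiment selection.}\label{alg}
\end{figure}

\subsection{Minimax risk over a neighborhood of the model}

Let $W\ne0$ and $\lambda>0$. Define
\[
R_k(\lambda)=\inf\ \sup_{f^\top Wf\le\lambda}\E\|\hat\theta-Lf\|^2,
\]
where the infimum is over all procedures with budget $k$. Let $R^{\rm lin}_k(\lambda)$ be the same infimum over random linear rules. For the model~\eqref{eq:alm} with equal weights, the supremum is over the neighborhood of \citet{huber}. Let $\Phi_k(\lambda)$ be the infimum of $V+\lambda\omega$ over $V,\omega>0$ for which the program is feasible with $(\omega W,\omega D)$ in place of $(W,D)$. This is again a semidefinite program.

\begin{theorem}\label{thm:ball}
If $W$ is $(d,\kappa)$-regular, then
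\[
\kappa^{-1}R^{\rm lin}_{k+d+m+1}(\lambda)\ \le\ \Phi_k(\lambda)\ \le\ R^{\rm lin}_k(\lambda)\ \le\ 16\,R_k(\lambda).
\]
\end{theorem}

The additional measurements can often be exchanged for a small factor. Consider selection without replacement, drop the index $c$, and let $s=d+m+1<k$. If a feasible point has all $\pi_i\le1/2$, then scaling $\pi$ by $1-s/k$ multiplies the variance in Eq.~\eqref{eq:p1} and the left side of Eq.~\eqref{eq:p3} by at most $(k+s)/(k-s)$. In the setting of Corollary~\ref{cor:main}, with $k\ge2s$, this gives a factor $1+O(p/k)$ at budget exactly $k$.

\subsection{Deterministic experiment selection}

Some applications require a design fixed in advance. For the model~\eqref{eq:alm}, keep Eq.~\eqref{eq:p1} and replace Eqs.~\eqref{eq:p2} and~\eqref{eq:p3} by
\begin{equation}\label{eq:fixed}
AX=LX,\qquad\sum_{i=1}^n\frac1{w_i}\Big(\sum_c\frac{a_{ic}a_{ic}^\top}{\pi_{ic}}-a_il_i^\top-l_ia_i^\top+l_il_i^\top\Big)\preceq I_m,
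\end{equation}
where $a_{ic}=0$ is required if $\pi_{ic}=0$. These constraints are also semidefinite representable.

\begin{theorem}\label{thm:fixed}
In the model~\eqref{eq:alm}, if a fixed design of size at most $k$ has guarantee $(V,W)$ with some estimator, then Eqs.~\eqref{eq:p1} and~\eqref{eq:fixed} are feasible. From any feasible point one can compute in polynomial time a single linear rule with guarantee $(V,W)$ and at most $k+mp+m(m+1)/2$ measurements.
\end{theorem}

Like the greedy method of \citet{wys}, this rounding rests on a bound for the number of fractional coordinates.

\subsection{Interpretable example: the interior of the frontier}\label{sec:example}

Consider selection without replacement, with $A$ held fixed. Eq.~\eqref{eq:p3} is then a lower bound on $\pi_i$, and $V$ is minimized by taking, for $a_i\neq0$,
\[
\pi_i=\min\Big\{1,\ \max\Big\{\gamma\|a_i\|,\ \frac{\|a_i\|^2}{\|a_i\|^2+D_{ii}-\|a_i-l_i\|^2}\Big\}\Big\},
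\]
with $\gamma$ set by the budget. The first term in the maximum guards against noise and the second against misspecification.

The freedom to take $A\ne L$ is essential. Let $p=1$, $\sigma=1$ and $L=X^+$. The pool has $k$ rows equal to $2$, $k^2$ rows equal to $1$, and $k^5$ rows equal to $k^{-2}$, so $\|X\|^2=k^2+5k$. We compare worst-case risks over $\min_\beta\|f-X\beta\|^2\le k^2$, with $k+3$ measurements.
\begin{itemize}
\item \emph{Fixed designs}, including the A-optimal one. Let $S$ be the measured set, and let $f$ vanish on $S$ and be proportional to $X$ elsewhere. Then $(\beta^*)^2=(\|X_S\|^{-2}-\|X\|^{-2})\min_\beta\|f-X\beta\|^2$, where $X_S$ consists of the rows in $S$. Since $\pm f$ cannot be distinguished, every estimator has risk at least $k^2/(4k+12)-1=\Omega(k)$.
\item \emph{Unbiased random linear rules.} These give feasible points with $A=L$ (Sec.~\ref{sec:lower}). By Eq.~\eqref{eq:p1} and Cauchy--Schwarz, their variance is at least $(\sum_i|l_i|)^2/(k+3)=\Omega(k)$.
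\item \emph{The program.} Take $\pi_i=1/k$ and $a_i=k^{-2}$ on the middle group, and zero elsewhere. Then $V=1/k$ and $\|A-L\|^2=k^{-2}-\|X\|^{-2}\le5/k^3$, and $w=6/k^3$ is feasible. Theorem~\ref{thm:upper} gives risk at most $7/k$.
\end{itemize}

\subsection{Extensions}

Each of the following is covered by Definition~\ref{def:reg}, so Theorems~\ref{thm:lower}, \ref{thm:upper} and~\ref{thm:ball} apply.

\subsubsection{High-dimensional and kernel models}
Let $p$ be arbitrary, possibly larger than $n$, and let
\[
f^\top Wf=\min_\beta\Big\{\rho\|\beta\|^2+\sum_iw_i(f_i-x_i^\top\beta)^2\Big\}.
\]
With $D=\diag(w)$ we have $D^{-1/2}WD^{-1/2}=(I+D^{1/2}XX^\top D^{1/2}/\rho)^{-1}$. Thus $W$ is $(d,1+\epsilon)$-regular, where $d$ counts the eigenvalues of $D^{1/2}XX^\top D^{1/2}$ above $\epsilon\rho$. For an $m$-dimensional target, the additional budget depends on this effective dimension and on $m$, and not on $p$. Any kernel matrix may replace $XX^\top$.

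\subsubsection{Smooth signals on graphs}
Let $W$ be the Laplacian of a graph without isolated vertices, and let $D$ be its degree matrix. Then $W$ is $(d,\kappa)$-regular, where $d$ counts the eigenvalues of the normalized Laplacian below $1/\kappa$.

\subsubsection{Structural coefficients}
Suppose $f=X\beta+r$, the target is $\beta$ itself, and the desired error bound is $V+\sum_iw_ir_i^2$. Append $p$ sites with $b_i=0$ that hold $\beta$, and use the quadratic form $\sum_iw_i(f_i-x_i^\top\beta)^2$ in $(f,\beta)$. It is diagonal on the subspace $\beta=0$, and hence $(p,1)$-regular.

\section{Discussion}

\subsection{The number of additional measurements}
The additive term in Theorem~\ref{thm:upper} has the right order for the program. Moreover, unless $\mathrm P=\mathrm{NP}$, no efficient method can replace it by a constant multiple of $k$.

\begin{proposition}\label{prop:tight}
\begin{enumerate}
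\item[(a)] For all $p\ge1$ and $k\ge2$ there is an approximately linear model with $m=1$ in which the program is feasible, but every procedure with guarantee $(V,W)$ needs budget at least $k+p-1$.
\item[(b)] For $m=9k$ there is an instance with $d=0$ and $\kappa=1$ in which the program is feasible, but every such procedure needs budget at least $k+m/4$.
\item[(c)] For every constant $\gamma\ge1$, it is NP-hard to distinguish approximately linear models in which $(0,W)$ is attainable with budget $k$ from those in which no $(V,\kappa W)$ is attainable with budget $\gamma k$.
\end{enumerate}
\end{proposition}

\subsection{Remaining questions}
Our results are exact for quadratic guarantees. On a neighborhood of known radius, nonlinear estimators can gain a constant factor, as they do for a bounded normal mean, and we do not know the best constant in Theorem~\ref{thm:ball}. We have not optimized the running time or tested the algorithm numerically. Sparsity is not a quadratic constraint, and is not covered. For fixed designs the additive term is quadratic, which raises the following question.

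\begin{question}
Can Theorem~\ref{thm:fixed} be achieved with $O((p+m)/\epsilon^2)$ additional measurements if a factor $1+\epsilon$ is allowed?
\end{question}

\section{Proofs}\label{sec:proofs}

\subsection{Reduction to Gaussian priors}

Let $q=\dim\ker W$, and let the columns of $Z\in\R^{n\times q}$ span $\ker W$. Let $C\in\R^{n\times(n-q)}$ be any matrix with $C^\top WC=I$. Every $f$ can be written uniquely as $Cg+Zz$, and then $f^\top Wf=\|g\|^2$. Call a linear rule \emph{calibrated} if $(\hat A-L)Z=0$. For a linear rule and a matrix $P\succ0$, put
\[
M=C^\top(\hat A-L)^\top(\hat A-L)C,\qquad J_P=\tr(MP)+\sigma^2\|G\|_F^2 .
\]
By Eq.~\eqref{eq:risk}, a random linear rule has guarantee $(V,\kappa W)$ if and only if
\begin{equation}\label{eq:char}
\text{it is almost surely calibrated},\qquad\E M\preceq\kappa I,\qquad\sigma^2\E\|G\|_F^2\le V.
\end{equation}
Dividing each column of $\hat A$ equally among the replicates of its site does not increase $\|G\|_F$. We assume this is done whenever we take limits, so that $G$ is bounded when $\hat A$ is.

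\begin{lemma}\label{lem:mix}
Let $\mathcal D$ be a finite family of designs. Suppose that for every $P\succ0$ some calibrated rule with design in $\mathcal D$ has $J_P\le V+\kappa\tr P$. Then a random linear rule, using at most one rule for each design in $\mathcal D$, has guarantee $(V,\kappa W)$.

If $V>0$, then $O(n^2/\epsilon^4)$ calls to an oracle for such rules, and polynomial additional time, give a list whose uniform mixture has guarantee $((1+\epsilon)V,(1+\epsilon)\kappa W)$.
\end{lemma}

\begin{proof}
Let $V>0$. To each calibrated rule attach the block diagonal matrix $Y=\diag(M/\kappa,\ \sigma^2\|G\|_F^2/V)$. Given $\Pi\succ0$ with diagonal blocks $\Pi'$ and $\pi_0$, call the oracle with $P=V\Pi'/(\kappa\pi_0)$. Its answer satisfies
\[
\tr(Y\Pi)=\pi_0J_P/V\le\pi_0+\tr\Pi'=\tr\Pi .
\]
Lemma~\ref{lem:game} and Eq.~\eqref{eq:char} now give the second claim.

For the first claim, apply the second with $V+\epsilon$ in place of $V$, and let $\epsilon\to0$. Rules with the same design can be merged by averaging their matrices $G$, because $M$ and $\|G\|_F^2$ are convex in $G$. Pass to a subsequence along which the probabilities of the designs converge. If a design has positive limiting probability, then its $M$ stays bounded. By calibration its $\hat A$ stays bounded too, and we may assume it converges. The other designs contribute positive semidefinite terms and can be dropped. The limit satisfies Eq.~\eqref{eq:char}.
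\end{proof}

Fix a finite family $\mathcal D$. Let $F(P)$ be the minimum of $J_P$ over calibrated rules with design in $\mathcal D$, or $\infty$ if there are none. For $\tau\ge1$, let $F_\tau(P)$ be the minimum of $J_P+\tau\|(\hat A-L)Z\|_F^2$ over all rules with design in $\mathcal D$. These minima are attained, since the sublevel sets are closed and bounded in $\hat A$.

\begin{lemma}\label{lem:bayes}
We have $F_\tau(P)\to F(P)$ as $\tau\to\infty$. Let $f=Cg+Zz$ with independent $g\sim\mathcal N(0,P)$ and $z\sim\mathcal N(0,\tau I)$. Run a procedure whose realized design always lies in $\mathcal D$, and let $\mathcal H$ be its seed and history. Given $\mathcal H$, the pair $(g,z)$ is Gaussian, and $\tr\operatorname{Cov}(Lf\mid\mathcal H)\ge F_\tau(P)$.
\end{lemma}

\begin{proof}
$F_\tau$ increases with $\tau$ and is at most $F$. If it stays bounded, then a subsequence of minimizers shares one design and converges. The limit is calibrated and has $J_P\le\lim_\tau F_\tau(P)$. This proves the first claim.

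Each site is a function of the seed and the past. By induction, the conditional law of $(g,z)$ therefore stays Gaussian, and each update of its covariance depends only on the site measured. The final covariance equals that of the non-adaptive experiment on the same sites. In that experiment the posterior mean of $Lf$ is some linear function $Gy$. By Eq.~\eqref{eq:risk}, its Bayes risk is $J_P+\tau\|(\hat A-L)Z\|_F^2\ge F_\tau(P)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Let $\mathcal D$ consist of all designs of size at most $k$. Integrating the guarantee against the prior of Lemma~\ref{lem:bayes} gives $F_\tau(P)\le V+\tr P$. Hence $F(P)\le V+\tr P$ for every $P\succ0$, and Lemma~\ref{lem:mix} gives a random linear rule with guarantee $(V,W)$.

For this rule, let $N_i$ be the number of measurements at site $i$, and let $\hat a_i$ be the $i$th column of $\hat A$. Put $\pi_{ic}=\Pr[N_i=c]$ and $a_{ic}=\E[\hat a_i\one\{N_i=c\}]$, so that $A=\E\hat A$. The guarantee gives $\E(\hat A-L)^\top(\hat A-L)\preceq W$, and Jensen's inequality gives Eq.~\eqref{eq:p2}. By Cauchy--Schwarz,
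\[
\|a_{ic}\|^2/\pi_{ic}\le\E\big[\|\hat a_i\|^2\one\{N_i=c\}\big].
\]
So the left side of Eq.~\eqref{eq:p3} is at most $\E\|\hat a_i-l_i\|^2\le W_{ii}\le D_{ii}$. The same inequality gives Eq.~\eqref{eq:p1}, because $\sum_iN_i\le k$ and $\|G\|_F^2\ge\sum_{i:N_i>0}\|\hat a_i\|^2/N_i$. \qed

\subsection{Exchanging virtual noise for fewer measurements}

In the next lemma, $\tr(G_0\Lambda G_0^\top)$ is the cost of adding noise with covariance $\Lambda$ to $\ell$ candidate measurements. The lemma says that for no greater cost we may instead delete all but $N$ of them.

\begin{lemma}\label{lem:thin}
Let $K,K'\succ0$ be $\ell\times\ell$ matrices with $\operatorname{rank}(K-K')\le s-q$. Let $\Lambda\succeq0$ be diagonal, and let $Y\in\R^{\ell\times q}$. For $G\in\R^{m\times\ell}$, let $J(G)$ equal $\tr(GKG^\top)$ plus an affine function of $G$. Suppose the integer $N$ satisfies
\[
N\ge s+1+\tr\big[K'(K'+\Lambda)^{-1}\big].
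\]
Then for every $G_0$ one can compute in polynomial time a matrix $\hat G$ with at most $N$ nonzero columns such that
\[
\hat GY=G_0Y,\qquad J(\hat G)\le J(G_0)+\tr(G_0\Lambda G_0^\top).
\]
\end{lemma}

\begin{proof}
If $N\ge\ell$, take $\hat G=G_0$. Otherwise let $t=\ell-N\ge1$. Let $G_*$ minimize $J$ on the affine set $\{G:GY=G_0Y\}$. On this set,
\begin{equation}\label{eq:pyth}
J(G)=J(G_*)+\tr\big[(G-G_*)K(G-G_*)^\top\big].
\end{equation}
Let $H=K^{-1/2}(I-\Pi)K^{-1/2}$, where $\Pi$ is the orthogonal projection onto the range of $K^{-1/2}Y$. Then $H\succeq0$, $HY=0$ and $HKH=H$. Also $HKx=x$ whenever $Y^\top x=0$. Put $\tilde H=\Lambda^{1/2}H\Lambda^{1/2}$.

\emph{Choosing the columns to delete.} The matrix $H-K'^{-1}$ has rank at most $q+(s-q)=s$. Hence $(I+\tilde H)^{-1}$ differs by a matrix of rank at most $s$ from
\[
(I+\Lambda^{1/2}K'^{-1}\Lambda^{1/2})^{-1}=I-\Lambda^{1/2}(K'+\Lambda)^{-1}\Lambda^{1/2}.
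\]
Both lie between $0$ and $I$, so their traces differ by at most $s$. The second has trace $\tr[K'(K'+\Lambda)^{-1}]$. Thus $\tr(I+\tilde H)^{-1}\le N-1=\ell-t-1$. Apply Lemma~\ref{lem:vol} to $\tilde H$ with $\Theta=G_*\Lambda^{1/2}$. It gives a set $U$ of size $t$ for which $\tilde H_{UU}$ is invertible. Then $\Lambda_{UU}$ and $H_{UU}$ are invertible too, and
\begin{equation}\label{eq:volbound}
\tr\big[G_{*U}H_{UU}^{-1}G_{*U}^\top\big]\le\tr\big[G_*\Lambda^{1/2}(I+\tilde H)^{-1}\Lambda^{1/2}G_*^\top\big].
\end{equation}

\emph{The new matrix.} Let $\hat G=G_*-G_{*U}H_{UU}^{-1}H_{U\cdot}$, where $H_{U\cdot}$ consists of the rows of $H$ in $U$. The columns of $\hat G$ in $U$ vanish, and $\hat GY=G_*Y$. By Eq.~\eqref{eq:pyth} and $HKH=H$, the difference $J(\hat G)-J(G_*)$ equals the left side of Eq.~\eqref{eq:volbound}.

\emph{Comparison with $G_0$.} Let $g_*$ and $g_0$ be corresponding rows of $G_*$ and $G_0$, and let $x=g_*-g_0$. Since $Y^\top x=0$, we have $x=Hu$ for $u=Kx$, and $u^\top Hu=x^\top Kx$. Therefore
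\begin{align*}
g_*^\top\Lambda^{1/2}(I+\tilde H)^{-1}\Lambda^{1/2}g_*
&=\max_y\Big\{\big(2g_0^\top\Lambda^{1/2}y-y^\top y\big)+\big(2u^\top H\Lambda^{1/2}y-y^\top\tilde Hy\big)\Big\}\\
&\le g_0^\top\Lambda g_0+x^\top Kx .
\end{align*}
Sum over the rows and use Eq.~\eqref{eq:pyth}. The right side of Eq.~\eqref{eq:volbound} is then at most $\tr(G_0\Lambda G_0^\top)+J(G_0)-J(G_*)$, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:round}

We may assume $\sigma>0$. If $\sigma=0$, run the construction with $\sigma=1$ and with $V$ large enough for Eq.~\eqref{eq:p1}; the bound on $\E M$ is unaffected, and the true variance term is zero.

By Lemma~\ref{lem:mix}, it suffices to compute, for a given $P\succ0$, a calibrated rule with at most $k+d+m+1$ measurements and $J_P\le V+\kappa\tr P$. Write
\[
B=A-L,\qquad v_i=\sum_c\frac{\|a_{ic}\|^2}{\pi_{ic}}-\|a_i\|^2,\qquad V_i=\sigma^2\sum_c\frac{\|a_{ic}\|^2}{c\,\pi_{ic}} .
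\]
The program gives $\sum_iV_i\le V$ and $BZ=0$. Eq.~\eqref{eq:p3} reads $v_i+\|a_i-l_i\|^2\le D_{ii}$, so $v_i\le D_{ii}$.

\paragraph{Step 1: splitting the prior.}
We may take $\mathcal S_0$ to be the span of the eigenvectors of $\kappa W-D$ with nonnegative eigenvalues. Let $\mathcal S=\mathcal S_0\cap\ker B$, and let $s\le d+m$ be its codimension. Since $D\succ0$, the form $W$ is positive definite on $\mathcal S$. We can therefore fix $C=[C_1,C_2]$, independently of $P$, so that the columns of $C_2$ span $\mathcal S$. Then $C_1$ has $s-q$ columns.

Partition $P$ accordingly, and put
\[
P_2=\diag\big(0,\ P_{22}-P_{21}P_{11}^{-1}P_{12}\big),\qquad P_1=P-P_2 .
\]
Both matrices are positive semidefinite, and $P_1$ has rank $s-q$. Let $Q_j=CP_jC^\top$, $Q=Q_1+Q_2$ and $t_i=(Q_2)_{ii}\ge0$. The range of $Q_2$ lies in $\mathcal S$. Hence $BQ_2=0$ and $\tr(DQ_2)\le\kappa\tr(WQ_2)$. Together with Eq.~\eqref{eq:p2}, this gives
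\begin{equation}\label{eq:split}
\tr(BQB^\top)+\sum_iv_it_i\le\tr(WQ_1)+\tr(DQ_2)\le\tr P_1+\kappa\tr P_2\le\kappa\tr P .
\end{equation}

\paragraph{Step 2: candidates and virtual noise.}
Let $\mu_i=\sum_cc\,\pi_{ic}$. Sites with $\mu_i=0$ have $a_i=0$ and $v_i=V_i=0$, and are omitted below. Give each other site $j_i=\lceil\mu_i\rceil\le b_i$ candidate measurements, and put $\phi_i=\mu_i-j_i+1\in(0,1]$. Let $\Psi$ be the selection matrix of all the candidates, and put
\[
K=\Psi Q\Psi^\top+\sigma^2I,\qquad K'=\Psi Q_2\Psi^\top+\sigma^2I,\qquad Y=\Psi Z .
\]
Then $\operatorname{rank}(K-K')\le s-q$. For a rule on the candidates,
\[
J_P=\tr\big[(G\Psi-L)Q(G\Psi-L)^\top\big]+\sigma^2\|G\|_F^2
\]
equals $\tr(GKG^\top)$ plus an affine function of $G$. The rule is calibrated when $GY=LZ$.

The diagonal block of $K'$ for site $i$ is $K_i=t_i\one\one^\top+\sigma^2I_{j_i}$. Let $K_i^-$ be $K_i$ without its last row and column, and let $\rho_i>0$ be the Schur complement of $K_i^-$ in $K_i$. (If $j_i=1$, then $\rho_i=K_i$.) Let $\Lambda$ be diagonal, with entry $\nu_i=\rho_i(1-\phi_i)/\phi_i$ at the last candidate of site $i$ and zeros elsewhere. Denote its blocks by $\Lambda_i$. Block inversion gives
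\[
(K_i+\Lambda_i)^{-1}=\diag\big((K_i^-)^{-1},0\big)+\frac{y_iy_i^\top}{\rho_i+\nu_i},
\]
where the vector $y_i$ has last entry $1$ and does not depend on $\nu_i$. Since $\rho_i/(\rho_i+\nu_i)=\phi_i$,
\begin{equation}\label{eq:interp}
(K_i+\Lambda_i)^{-1}=(1-\phi_i)\diag\big((K_i^-)^{-1},0\big)+\phi_iK_i^{-1}.
\end{equation}

\paragraph{Step 3: the budget.}
For a positive definite matrix, a diagonal block of the inverse dominates the inverse of that block. So the diagonal entry of $(K'+\Lambda)^{-1}$ at the last candidate of site $i$ is at least $1/(\rho_i+\nu_i)$. Hence
\[
\tr\big[K'(K'+\Lambda)^{-1}\big]=\sum_ij_i-\tr\big[\Lambda(K'+\Lambda)^{-1}\big]\le\sum_i(j_i-1+\phi_i)=\sum_i\mu_i\le k .
\]
Lemma~\ref{lem:thin} therefore applies with $N=k+s+1\le k+d+m+1$.

\paragraph{Step 4: the cost.}
Let $\psi_i(c)=c/(ct_i+\sigma^2)$. This function is concave and vanishes at $0$. For a positive integer $c$ it equals $\one^\top(t_i\one\one^\top+\sigma^2I_c)^{-1}\one$. Use Eq.~\eqref{eq:interp}, and then Jensen's inequality for the piecewise linear interpolation of $\psi_i$ at the integers:
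\[
\gamma_i:=\one^\top(K_i+\Lambda_i)^{-1}\one=(1-\phi_i)\psi_i(j_i-1)+\phi_i\psi_i(j_i)\ge\sum_c\pi_{ic}\psi_i(c).
\]
By Cauchy--Schwarz and $1/\psi_i(c)=t_i+\sigma^2/c$,
\begin{equation}\label{eq:cs}
\frac{\|a_i\|^2}{\gamma_i}\le\sum_c\frac{\|a_{ic}\|^2}{\pi_{ic}\psi_i(c)}=t_i\big(v_i+\|a_i\|^2\big)+V_i .
\end{equation}
Let $\alpha_i=(K_i+\Lambda_i)^{-1}\one/\gamma_i$. Then $\one^\top\alpha_i=1$ and $\alpha_i^\top(\sigma^2I+\Lambda_i)\alpha_i=1/\gamma_i-t_i$. Let $G_0$ have the block $a_i\alpha_i^\top$ on the candidates of site $i$. Then $G_0\Psi=A$, so $G_0Y=AZ=LZ$. By Eqs.~\eqref{eq:cs} and~\eqref{eq:split},
\begin{align*}
J_P(G_0)+\tr(G_0\Lambda G_0^\top)&=\tr(BQB^\top)+\sum_i\|a_i\|^2(1/\gamma_i-t_i)\\
&\le\tr(BQB^\top)+\sum_iv_it_i+\sum_iV_i\ \le\ \kappa\tr P+V.
\end{align*}
Take $\hat G$ from Lemma~\ref{lem:thin}, and measure only the candidates whose columns in $\hat G$ are nonzero. This is the required rule. There are at most $n+k$ candidates, so every step takes polynomial time. \qed

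\subsection{Proof of Theorem~\ref{thm:ball}}

The first inequality is Theorem~\ref{thm:upper} applied to $(\omega W,\omega D)$.

A random linear rule with finite worst-case risk is almost surely calibrated. Its worst-case risk is $V+\lambda\omega$, where $V=\sigma^2\E\|G\|_F^2$ and $\omega$ is the largest eigenvalue of $\E M$. It has guarantee $(V',\omega'W)$ for all $V'>V$ and $\omega'>\omega$, so Theorem~\ref{thm:lower} gives the second inequality.

For the third, take a procedure with budget $k$ and worst-case risk at most $R>0$. Fix $P\succ0$ with $\tr P=\lambda$, and use the prior of Lemma~\ref{lem:bayes} with $P/8$ in place of $P$. Write $g=\bar g+\xi$ and $Lf=\bar\theta+\eta$, where the bars denote conditional means given $\mathcal H$. Given $\mathcal H$, the pair $(\xi,\eta)$ is centered Gaussian.

The event $\mathcal E=\{\|\bar g\|+\|\xi\|\le\sqrt\lambda\}$ implies $f^\top Wf\le\lambda$, and it is invariant under $(\xi,\eta)\mapsto(-\xi,-\eta)$. Thus
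\[
R\ge\E\big[\|\hat\theta-\bar\theta-\eta\|^2\one_{\mathcal E}\big]\ge\E\big[\|\eta\|^2\one_{\mathcal E}\big].
\]
We claim that $R\ge F_\tau(P/8)/2$, and may assume the right side is positive. Put $\zeta=\|\eta\|^2/\E[\|\eta\|^2\mid\mathcal H]$. Lemma~\ref{lem:bayes} gives $R\ge F_\tau(P/8)\,\E[\zeta\one_{\mathcal E}]$. Centered jointly Gaussian scalars satisfy $\E x^2y^2\le3\E x^2\,\E y^2$, so $\E[\zeta\|\xi\|^2]\le3\E\|\xi\|^2$. Using $(a+b)^2\le4a^2+\frac43b^2$, we get
\[
\E[\zeta\one_{\mathcal E^c}]\le\frac1\lambda\E\Big[\zeta\Big(4\|\bar g\|^2+\frac43\|\xi\|^2\Big)\Big]\le\frac{4\,\E\|g\|^2}{\lambda}=\frac12 .
\]
Since $\E\zeta=1$, the claim follows. Letting $\tau\to\infty$ gives $F(P)\le8F(P/8)\le16R$.

So for every $P\succ0$ of trace $\lambda$, some calibrated rule with budget $k$ has $\tr(YP)\le\tr P$, where $Y=(\lambda M+\sigma^2\|G\|_F^2I)/(16R)$. This inequality is homogeneous in $P$. By Lemma~\ref{lem:game}, a mixture of such rules has $\E Y\preceq(1+\epsilon)I$. Its worst-case risk is at most $16(1+\epsilon)R$. \qed

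\subsection{Proof of Theorem~\ref{thm:fixed}}

In the model~\eqref{eq:alm}, a single linear rule has guarantee $(V,W)$ if and only if
\begin{equation}\label{eq:single}
\hat AX=LX,\qquad\sum_iw_i^{-1}(\hat a_i-l_i)(\hat a_i-l_i)^\top\preceq I_m,\qquad\sigma^2\|G\|_F^2\le V.
\end{equation}
Indeed, the middle condition says that $(\hat A-L)D^{-1/2}$ has operator norm at most $1$.

Suppose a fixed design has the guarantee with some estimator. Lemmas~\ref{lem:bayes} and~\ref{lem:mix}, with $\mathcal D$ consisting of that design, give a single linear rule that satisfies Eq.~\eqref{eq:single}. For each site it measures, $N_i$ times say, set $\pi_{iN_i}=1$ and $a_{iN_i}=\hat a_i$. Setting all other variables to zero gives a feasible point.

Conversely, take a feasible point. Put $u_{ic}=a_{ic}/\pi_{ic}$, or $0$ if $\pi_{ic}=0$. Also put $u_{i0}=0$ and $\pi_{i0}=1-\sum_{c\ge1}\pi_{ic}$. The quantities constrained in Eq.~\eqref{eq:fixed} and the variance in Eq.~\eqref{eq:p1} are
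\[
\sum_{i,c}\pi_{ic}u_{ic}x_i^\top,\qquad\sum_{i}\sum_{c\ge0}\frac{\pi_{ic}}{w_i}(u_{ic}-l_i)(u_{ic}-l_i)^\top,\qquad\sigma^2\sum_{i}\sum_{c\ge1}\frac{\pi_{ic}\|u_{ic}\|^2}{c}.
\]
With $u$ held fixed, these are $e=mp+m(m+1)/2+1$ linear functions of $\pi$. Minimize $\sum_{i,c}c\,\pi_{ic}$ over $\pi\ge0$, keeping these values and the $n$ equations $\sum_{c\ge0}\pi_{ic}=1$. A basic optimal solution has at most $n+e$ nonzero entries. So at most $e$ sites have more than one nonzero entry.

For this solution let $\mu_i=\sum_cc\,\pi_{ic}$. Measure site $i$ exactly $\lceil\mu_i\rceil$ times, and divide $\hat a_i=\sum_c\pi_{ic}u_{ic}$ equally among the replicates. At most $e$ of the $\mu_i$ are fractional, so the total is less than $k+e$, and hence at most $k+e-1$. The first condition of Eq.~\eqref{eq:single} is preserved, and the second follows from Jensen's inequality. The third follows from $\|\hat a_i\|^2\le\mu_i\sum_{c\ge1}\pi_{ic}\|u_{ic}\|^2/c$. \qed

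\subsection{Proof of Proposition~\ref{prop:tight}}

By Theorem~\ref{thm:lower}, it suffices to consider random linear rules. Let $N$ denote their budget. All three instances are without replacement.

(a) Let the pool contain $k$ copies of each coordinate vector of $\R^p$. Let $\sigma=1$ and $L=u^\top X^+$, where $u=(1,\delta,\dots,\delta)$ and $\delta>0$. Take $A=L$, and put $\pi_i=u_j/\|u\|_1$ on the copies of the $j$th vector. This is feasible for $V=\|u\|_1^2/k$ and sufficiently large equal weights. A calibrated rule must measure a copy of every coordinate vector, and its coefficients on the copies of the first must sum to $1$. Its variance is therefore at least $1/(N-p+1)$. For small $\delta$ this forces $N-p+1\ge k$.

(b) Take $m$ blocks of $8$ sites, with $\sigma=V=0$ and $W=D=\frac58I$. On block $j$, let $l_i$ be the $j$th coordinate vector divided by $\sqrt8$. The point $a_i=l_i/4$, $\pi_i=1/72$ is feasible. Indeed, $\sum_i\pi_i=m/9$, the left side of Eq.~\eqref{eq:p2} is $\frac9{16}L^\top L$, and the left side of Eq.~\eqref{eq:p3} is $\frac58$. Let $f$ be the $j$th row of $L$. A linear rule that misses block $j$ has squared error $1$ at $f$, so each block must be measured with probability at least $3/8$. Hence $N\ge3m/8\ge k+m/4$.

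(c) For every constant $\gamma$, it is NP-hard to distinguish set systems that have an exact cover by $k$ sets from those that have no cover by $\gamma k$ sets \citep{abss}. Let the rows of $X$ be the indicator vectors of the sets. We may assume that $\one^\top$ lies in the row space of $X$, since otherwise there is no exact cover. Put $\sigma=0$, $L=\one^\top X^+$ and $w_i=k$. If $\hat A$ is the indicator of an exact cover, then $\hat A-L=\hat A(I-XX^+)$ and $\|\hat A\|^2=k$, which gives the guarantee $(0,W)$. Conversely, a calibrated rule has $\hat AX=\one^\top$, so the sets it measures form a cover. \qed

\appendix
\section{Technical lemmas}

\begin{lemma}[\citealp{darroch}]\label{lem:darroch}
A sum $S$ of independent Bernoulli variables has a unimodal distribution, with a mode at $\lfloor\E S\rfloor$ or $\lceil\E S\rceil$. In particular, $\Pr[S=t-1]\le\Pr[S=t]$ for every integer $t\le\E S$.
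\end{lemma}

\begin{lemma}\label{lem:vol}
Let $H\succeq0$ be $\ell\times\ell$, let $\Theta\in\R^{m\times\ell}$, and let $t\ge1$ be an integer with $\tr(I+H)^{-1}\le\ell-t-1$. One can find in polynomial time a set $U$ of size $t$ such that $\det H_{UU}>0$ and
\[
\tr\big[\Theta_UH_{UU}^{-1}\Theta_U^\top\big]\le\chi:=\tr\big[\Theta(I+H)^{-1}\Theta^\top\big].
\]
\end{lemma}

\begin{proof}
Let $h_j$ and $u_j$ be the eigenvalues and orthonormal eigenvectors of $H$, and let $h_{-j}$ be the list of eigenvalues without $h_j$. The hypothesis says that $\sum_ih_i/(1+h_i)\ge t+1$. So $e_t(h)>0$, and $\sum_{i\ne j}h_i/(1+h_i)\ge t$ for every $j$.

Consider independent Bernoulli variables with means $h_i/(1+h_i)$, for $i\ne j$. Their sum equals $r$ with probability proportional to $e_r(h_{-j})$. Lemma~\ref{lem:darroch} gives $e_{t-1}(h_{-j})\le e_t(h_{-j})$, and therefore
\[
e_t(h)=e_t(h_{-j})+h_je_{t-1}(h_{-j})\ge(1+h_j)e_{t-1}(h_{-j}).
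\]
The sum of the $t\times t$ principal minors of a matrix is invariant under orthogonal conjugation, and for $H$ it equals $e_t(h)$. Differentiating this sum in the direction $xx^\top$ gives
\[
\sum_{|U|=t}x_U^\top\operatorname{adj}(H_{UU})x_U=\sum_je_{t-1}(h_{-j})(u_j^\top x)^2\le e_t(h)\,x^\top(I+H)^{-1}x .
\]
For a family $\mathcal F$ of sets of size $t$, define
\[
\delta(\mathcal F)=\sum_{U\in\mathcal F}\det H_{UU},\qquad\alpha(\mathcal F)=\sum_{U\in\mathcal F}\tr\big[\Theta_U\operatorname{adj}(H_{UU})\Theta_U^\top\big].
\]
Summing the previous inequality over the rows $x$ of $\Theta$ shows that the family of all $t$-sets has $\delta>0$ and $\alpha\le\chi\delta$. Split the current family according to whether $U$ contains the next index. Since $\alpha$ and $\delta$ are nonnegative and additive, one of the two parts again has $\delta>0$ and $\alpha\le\chi\delta$. After $\ell$ splits a single set remains, and it has the required properties.

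It remains to evaluate $\delta$ and $\alpha$. Delete the rows and columns of the excluded indices. Let $\Delta$ be diagonal, with $0$ at the included indices and $1$ at the undecided ones. Then $\delta(\mathcal F)$ is the coefficient of $z^t$ in $\det(\Delta+zH)$, and can be found by interpolation. By the matrix determinant lemma, $\alpha(\mathcal F)$ is the sum, over the rows $x$ of $\Theta$, of the increase in $\delta(\mathcal F)$ when $H$ is replaced by $H+xx^\top$.
\end{proof}

\begin{lemma}[after \citealp{blackwell}]\label{lem:game}
Suppose an oracle returns, for each $\ell\times\ell$ matrix $\Pi\succ0$, a matrix $Y\succeq0$ with $\tr(Y\Pi)\le\tr\Pi$. For $\epsilon\in(0,1]$, one can make $O(\ell^2/\epsilon^4)$ calls, with polynomial additional time, so that the average of the answers is $\preceq(1+\epsilon)I$.
\end{lemma}

\begin{proof}
Let $\delta=\epsilon/2$, and let $Y_t$ be the $t$th answer. Put $\Delta_t=Y_t-(1+\delta)I$, and let $S_t$ be the positive part of $\Delta_1+\dots+\Delta_t$, with $S_0=0$. In round $t$, query $S_{t-1}/\tr S_{t-1}+(\delta/\ell)I$, reading the first term as $I/\ell$ if $S_{t-1}=0$. The query has trace $1+\delta$. Hence $\tr(\Delta_tS_{t-1})\le0$ and $\tr Y_t\le2\ell/\delta$, and so $\|\Delta_t\|_F\le4\ell/\delta$.

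The norm $\|S_t\|_F$ is the distance from $\Delta_1+\dots+\Delta_t$ to the negative semidefinite cone. Therefore
\[
\|S_t\|_F^2\le\|S_{t-1}+\Delta_t\|_F^2\le\|S_{t-1}\|_F^2+16\ell^2/\delta^2 .
\]
After $T\ge16\ell^2/\delta^4$ rounds we have $\|S_T\|_F\le\delta T$. This gives $T^{-1}\sum_tY_t\preceq(1+2\delta)I$.
\end{proof}

\end{document}
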